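# SAMPLE AND BURST: SHARP REGRET BOUNDS FOR OPTIMIZATION WITH GENERATED CANDIDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In generate-and-select optimization, a generator adds $r$ candidates to a pool in each round and a selector evaluates one pooled candidate. The existing guarantee assumes that, with probability $p$, the pool can close an $\alpha$ fraction of the remaining gap. It bounds simple regret by the selector's missed improvements, which must then be controlled separately. We strengthen this guarantee in two ways. First, we determine the exact worst-case regret for every horizon, every $\alpha$ and $p$, and every budget of missed improvement. Second, we remove the selection term. A selector that uses no surrogate attains expected regret $T^{-\theta+o(1)}$ under every prior with a square-integrable initial gap, for an explicit $\theta=\theta(\alpha,r)>1/(r-1)$. For $r\ge2$, no selector can improve this exponent by more than a factor $\kappa_r\le 32$, even if it knows the prior and the generator, and $\kappa_r\to1$ as $r\to\infty$.

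## 1 INTRODUCTION

Language models can propose molecules or programs much faster than an expensive objective can score them. The generate-and-select (GAS) framework of Anonymous (2027) therefore stores all proposals and lets a selector decide which to evaluate. Under an improvement assumption on the generator, its main theorem states that

$$\mathbb E[r_{T+1}]\le 3\,\mathbb E[r_1]\,e^{-\alpha pT/24}+\frac{8}{\alpha T}\,\mathbb E[L_T].\tag{1}$$

Here $r_{T+1}$ is the final simple regret and $L_T$ is the cumulative missed improvement.

This bound is conditional on good selection. For $r\ge2$ the unevaluated backlog can grow linearly, and it is unclear whether any selector keeps $L_T$ small. Anonymous (2027) controls $L_T$ for a correctly specified Gaussian process (GP) with small information gain. This leaves a basic question: *What does the improvement assumption guarantee by itself?*

**Contributions.**

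- **Exact bound.** We replace (1) by the best possible bound in the same quantities, and show that old selection errors are forgotten geometrically (Theorem 1).
- **Unconditional rate.** We give a selector with a polynomial rate that needs no kernel, smoothness, or knowledge of the prior. Its exponent stays above $1/(r-1)$ however small $\alpha$ and $p$ are. A variant achieves superpolynomial accuracy with probability tending to one (Theorem 2).
- **Lower bound.** This exponent is optimal within an absolute constant for all $\alpha$ and $r\ge2$. It is asymptotically exact as $r\to\infty$, uniformly in $\alpha$ (Theorem 3).

## 2 RELATED WORK

**Theory for generated candidates.** The model, the regret decomposition, and the improvement assumption are due to Anonymous (2027), who also proves the rate $(1-\alpha p)^T$ for ideal selection. Ren et al. (2026) use an additive improvement assumption and analyze one proposal per iteration. Fackeldey & Schütte (2026) bound hitting times when every proposal is scored. Neither analysis involves an unevaluated backlog. Adachi et al. (2026) analyze guided diffusion through a learned score and the sampler's mass on good candidates. Our selector has no score model.

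**Kernel and arriving-arm bandits.** Fast noise-free rates are known under kernel regularity (Iwazaki, 2025). When arms arrive over time, sublinear regret is impossible without further assumptions (Ghalme et al., 2021). The only structure in our problem is that arrivals respond to the incumbent.

**Techniques.** The contraction behind Theorem 1 is a form of fixed-budget multiplicative drift (Kötzing & Witt, 2020), and discounted error sums are familiar from inexact gradient methods (Schmidt et al., 2011). Theorem 2 uses a standard exponential supermartingale. Theorem 3 follows the distributional approach of Yao (1977) and hides good candidates at random locations.

## 3 PROBLEM SETTING

We use the sequential, noise-free model of Anonymous (2027). An objective $f$ on a countable domain is drawn from a prior. The initial pool $\mathcal X_0$ is finite, nonempty, and already evaluated. In round $t$, the generator adds at most $r$ candidates to form $\mathcal X_t$. The selector then picks $x_t\in\mathcal X_t$ and observes $f(x_t)$. It may repeat a point.

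Let $\mathcal F_t$ be the history before generation in round $t$, including the selector's past random choices. Let $m_t$ be the best value observed by then. The benchmark $f^\dagger$ is the supremum of $f$ over candidates reachable under some selector. It is determined by $f$ and $\mathcal F_1$. The *gap* of $x$ is $f^\dagger-f(x)$. Define

$$r_t=f^\dagger-m_t,\qquad g_t=f^\dagger-\max_{x\in\mathcal X_t}f(x),\qquad \ell_t=r_{t+1}-g_t,\qquad L_T=\sum_{t=1}^T\ell_t .$$

These quantities are nonnegative, $r_t$ and $g_t$ are nonincreasing, and $g_0=r_1$. We assume $\mathbb E[r_1]<\infty$.

**Improvement assumption.** Fix $\alpha\in(0,1)$ and $p\in(0,1]$, and write

$$\rho=1-\alpha,\qquad a=\log(1/\rho),\qquad\beta=1-\alpha p .$$

We require, almost surely in every round,

$$\mathbb P(g_t\le\rho\,r_t\mid\mathcal F_t,f)\ge p.\tag{2}$$

An *instance* consists of a prior, initial data, and a generator that satisfy (2) under every selector.

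## 4 SAMPLE AND BURST

Random sampling occasionally evaluates the best candidate in the pool. By (2), a better one must then appear soon, and it is cheap to find because it is among the newest proposals. Our selector exploits these moments. It cannot recognize them directly, so it reacts to observed improvements and rations its reactions by their size.

Fix a horizon $T$, a proposal budget $r\ge2$, and a delay $u\in[1,r)$. Set

$$n=\lfloor T/(r+1)\rfloor,\qquad\Lambda=\lceil\log T\rceil,\qquad w=\Lambda^2 .$$

Place each round's proposals in $r$ ordered *slots*, padding with an initial input if necessary. Each round $t\le n$ is a sampling round unless it belongs to a burst.

1. **Sample.** A slot from round $s$ is *eligible* in round $t$ if $us\le t$ and no earlier sampling round has drawn it. Draw an eligible slot uniformly and evaluate it. If there is none, repeat the incumbent.
2. **Burst.** After a sampling round $t\ge w$, compute $\Delta_t=m_{t+1}-m_{t+1-w}$. If $\Delta_t>0$, give the round the label $(i,j)=(\lfloor\log_2t\rfloor,\lfloor\log_2\Delta_t\rfloor)$. Start a burst if $|j|\le\Lambda^2$ and fewer than $\Lambda$ bursts have had this label. A burst uses the next $\Lambda^3$ rounds, stopping at round $n$ if necessary, to evaluate the slots created after round $t$ in order of arrival.
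3. **Finish.** In rounds $n+1,\dots,T$, evaluate all $rn$ slots from the first $n$ rounds.

The last step guarantees $r_{T+1}\le g_n$.

## 5 THEORETICAL ANALYSIS

We first treat arbitrary selectors, then the selector of Section 4, and finally the limits that apply to all selectors. All proofs are in Appendix 7.

### 5.1 Main result

Let $c_k=\sum_{j=0}^{k-1}(1-p)^j$, with $c_0=0$, and define

$$\Phi_T(x,y)=\min\left\{x,\ \min_{1\le k\le T}\frac{c_k\,\beta^{T+1-k}\,x+y}{\alpha k+\rho\,c_k}\right\}.$$

**Theorem 1 (Exact generation–selection bound).** *Under (2), for every selector and every $T\ge1$,*

$$\mathbb E[r_{T+1}]\le\Phi_T\big(\mathbb E[r_1],\mathbb E[L_T]\big),\tag{3}$$

$$\mathbb E[r_{T+1}]\le\beta^T\mathbb E[r_1]+\mathbb E[\ell_T]+p\rho\sum_{t=1}^{T-1}\beta^{T-1-t}\,\mathbb E[\ell_t].\tag{4}$$

*For all $\alpha,p,T$, $x>0$ and $y\ge0$, some instance and selector have $r_1=x$, $\mathbb E[L_T]\le y$, and $\mathbb E[r_{T+1}]=\Phi_T(x,y)$.*

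**Comparison with (1).** Take $k=\lceil\delta T\rceil$ with $\delta\in(0,1]$. The denominator is at least $\max\{c_k,\alpha k\}$, so

$$\mathbb E[r_{T+1}]\le\mathbb E[r_1]\,e^{-(1-\delta)\alpha pT}+\frac{\mathbb E[L_T]}{\delta\alpha T}.$$

With $\delta=1/8$, the selection term matches (1) and the exponential rate is 21 times larger.

Inequality (4) also improves the order of convergence. If $\mathbb E[\ell_t]=O(t^{-s})$ for any $s>0$, it gives regret $O(T^{-s})$. In contrast, (1) never falls below order $1/T$ once some $\mathbb E[\ell_t]$ is positive. The proofs of (3) and (4) apply unchanged to batched or noisy evaluations, provided (2) holds with $m_t$ the best true value among evaluated points.

### 5.2 Removing the selection term

For $r\ge2$, define $u_*\in(1,r)$ and $\theta=\theta(\alpha,r)$ by

$$\theta=\frac{u_*}{r-u_*}=\frac{a}{\log u_*}.\tag{5}$$

The solution is unique because the first fraction increases to infinity on $(1,r)$ and the second decreases from infinity.

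**Theorem 2 (Unconditional rates).** *Let $r\ge2$. For every instance, the selector of Section 4 satisfies the following.*

*(a) With $u=u_*$,*
$$\mathbb E[r_{T+1}]\le\big(1+\mathbb E[r_1^2]\big)\,T^{-\theta+o(1)}.$$

*(b) With $u=1$, for every fixed $M>0$,*
$$\mathbb P\big(r_{T+1}>T^{-M}\big)\le\big(1+\mathbb E[r_1^2]\big)\,T^{-1/(r-1)+o(1)}.$$

*The $o(1)$ terms are uniform over instances with the given $\alpha,p,r$.*

The selector never uses $p$, and in part (b) it does not use $\alpha$. By (5),

$$\theta>\max\left\{\frac1{r-1},\ \frac a{\log r}\right\}.$$

Moreover, $\theta\to1/(r-1)$ as $\alpha\to0$, and $\theta\sim a/\log r$ as $r\to\infty$ with $\alpha$ fixed.

### 5.3 Lower bound

**Theorem 3 (Near-optimality of the exponent).** *There are constants $\kappa_r\le32$, depending only on $r$ and tending to $1$ as $r\to\infty$, with the following property. For every $\alpha\in(0,1)$ and $r\ge2$, there are $c>0$ and an instance with $p=1$ and $r_1=1$ on which every selector satisfies*

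$$\mathbb E[r_{T+1}]\ge c\,T^{-\kappa_r\theta}\qquad\text{for all }T\ge1.$$

*The generator is a deterministic function of the observed history. The selector may know the prior, the generator, and $T$.*

For $r\ge2$, the minimax regret over instances with $\mathbb E[r_1^2]\le1$ therefore lies between $cT^{-\kappa_r\theta}$ and $T^{-\theta+o(1)}$. For $r=1$, evaluating every proposal gives regret at most $\beta^T$. With $\alpha$ and $p$ held fixed, a second proposal per round thus changes the worst-case rate from exponential to polynomial.

## 6 CONCLUSION

We determined the exact trade-off between simple regret and missed improvement. We also showed that the improvement assumption alone yields a polynomial rate, with an exponent that is asymptotically optimal for large proposal budgets.

For fixed $r$, the minimax exponent is determined only within the factor $\kappa_r$. Theorem 2 requires exact observations and a known horizon. It is asymptotic, and we make no claim about small budgets, where a well-specified surrogate may do much better.

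## 7 APPENDIX: THEORETICAL DETAILS AND PROOFS

### 7.1 Proof of the exact bound

Write $R_t=\mathbb E[r_t]$, $G_t=\mathbb E[g_t]$, and $\lambda_t=R_{t+1}-G_t$. Thus $\lambda_0=0$ and $\lambda_t=\mathbb E[\ell_t]$ for $t\ge1$.

**A linear recursion.** We always have $g_t\le g_{t-1}$, and $g_t\le\rho r_t$ on the event in (2). Hence

$$\mathbb E[g_t\mid\mathcal F_t,f]\le g_{t-1}-p\,(g_{t-1}-\rho r_t)_+\le(1-p)g_{t-1}+p\rho\,r_t .$$

Taking expectations gives

$$G_t\le(1-p)G_{t-1}+p\rho R_t=\beta G_{t-1}+p\rho\lambda_{t-1}.\tag{6}$$

Iterating the second form yields

$$G_s\le\beta^sR_1+p\rho\sum_{t=1}^{s-1}\beta^{s-1-t}\lambda_t.\tag{7}$$

Since $R_{T+1}=G_T+\lambda_T$, this proves (4).

**The last $k$ rounds.** Fix $1\le k\le T$ and put $s=T+1-k$. Iterate the first form of (6) from $s$ and sum:

$$\sum_{t=s}^TG_t\le c_kG_s+p\rho\sum_{i=s+1}^{T}c_{T+1-i}R_i .$$

Each coefficient $1-p\rho c_j=\alpha+\rho(1-p)^j$ is positive, and $R_i\ge R_{T+1}$. Therefore

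$$c_kG_s+\sum_{t=s}^T\lambda_t\ \ge\sum_{i=s+1}^{T+1}(1-p\rho\,c_{T+1-i})R_i\ \ge(\alpha k+\rho c_k)R_{T+1}.$$

By (7) and $p\rho c_k\le1$, we have $c_kG_s\le c_k\beta^sR_1+\sum_{t<s}\lambda_t$. Together with $R_{T+1}\le R_1$, this proves (3).

**Attainment.** By scaling, take $x=1$. Let $f(j)=1-\rho^j$ on $\{0,1,\dots\}$, with $\mathcal X_0=\{0\}$. When the incumbent is $j$, the generator proposes $j+1$ with probability $p$ and otherwise proposes nothing. Then $f^\dagger=1$ and (2) holds.

For $0\le k\le T$, let selector $S_k$ evaluate the largest pooled index for $T-k$ rounds and then repeat the incumbent. Its expected final regret is $\beta^{T-k}$. In the $j$th of the last $k$ rounds, its expected missed improvement is $\alpha\beta^{T-k}(1-(1-p)^j)$. So its value of $\mathbb E[L_T]$ is

$$y_k=\alpha\beta^{T-k}\big(k-(1-p)c_k\big).$$

Using $c_k=1+(1-p)c_{k-1}$, substitution shows that both $(y_{k-1},\beta^{T-k+1})$ and $(y_k,\beta^{T-k})$ lie on the line

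$$y\mapsto\frac{c_k\beta^{T+1-k}+y}{\alpha k+\rho c_k}.$$

Randomizing between $S_{k-1}$ and $S_k$ thus attains (3) on $[y_{k-1},y_k]$. These intervals cover $[0,y_T]$. For $y\ge y_T$, selector $S_T$ has regret $1$. ∎

### 7.2 Proof of the unconditional rates

**Proposition 4.** *Fix $u\in[1,r)$ and $M>0$, and let $h=u/(r-u)$. Uniformly over instances, on the event $r_1\le2^{\Lambda^2}$,*

$$\mathbb P\big(r_{T+1}>T^{-M}\max\{1,r_1\}\mid f,\mathcal F_1\big)\le T^{-h\,(1-M\log(u)/a)+o(1)}.$$

**Proof strategy.** We follow a sequence of leading candidates. If the final regret is large, there are few leaders, so they spend a long time exposed to sampling. They must also be drawn rarely, because drawing a leader forces a large drop in regret. Long exposure with few draws is unlikely.

#### 7.2.1 Leaders, exposure, and hits

Condition on $f$ and $\mathcal F_1$, and let $T$ be large. Let $W$ be the event that

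$$g_{t+w}\le\rho\,r_{t+1}\qquad\text{for all }0\le t\le T-w.\tag{8}$$

For a given $t$, this inequality holds if the event in (2) occurs in any of rounds $t+1,\dots,t+w$. Hence $\mathbb P(W^c)\le Te^{-p\Lambda^2}$, which is smaller than every fixed power of $T$. It remains to bound the probability of

$$E=W\cap\big\{r_{T+1}>T^{-M}\max\{1,r_1\}\big\}.$$

Fix $\sigma\in(\rho,1)$ and put $\varepsilon=\sigma/\rho-1$. Let $s_0=0$. If $g_{s_{k-1}}>0$, let $s_k$ be the first later round with $g_{s_k}\le\sigma g_{s_{k-1}}$. Otherwise, or if there is no such round, the sequence stops and $s_k=\infty$.

The pool gap strictly decreases in round $s_k$, so some slot of that round has gap $g_{s_k}$. The first such slot is the *leader* during $[s_k,s_{k+1})$. Let $K$ count the indices $k\ge1$ with $s_k\le n$. On $E$ we have $s_1\le w$ and $T^{-M}r_1<g_n\le\sigma^Kr_1$, so

$$K\le\frac{M\log T}{\log(1/\sigma)}.\tag{9}$$

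An *epoch* is an interval $[2^i,2^{i+1})$. A sampling round $t\in[\Lambda^8,n/2]$ is *exposed* if its leader is eligible and its epoch has had no earlier hit. A *hit* is an exposed round in which the leader is drawn. Whether a round is exposed is determined by $f$ and the history before its draw. Let $H$ count the hits, and put $X=\sum_{t\text{ exposed}}1/t$.

#### 7.2.2 Large regret permits few hits

Work on $E$. Consider a hit on leader $k$ in round $t$ of the epoch $[N,2N)$. Then $r_{t+1}\le g_{s_k}$. Since this leader has not been replaced, (8) gives

$$\rho\,r_{t+1-w}\ \ge\ g_t\ >\ \sigma g_{s_k}\ \ge\ \sigma r_{t+1}.\tag{10}$$

Thus $\Delta_t>\varepsilon r_{t+1}>\varepsilon T^{-M}$. Also $\Delta_t\le r_1\le2^{\Lambda^2}$. The label of round $t$ therefore satisfies $|j|\le\Lambda^2$, and there are two cases.

*A burst starts.* It ends by round $2t\le n$, so it is not cut short. Define $j_0=0$ and $j_{d+1}=r(j_d+w)$. Then $j_d\le2wr^d\le\Lambda^3$ for $d\le D:=\lfloor\log_r(\Lambda/2)\rfloor$. We claim that

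$$r_{t+j_d+1}\le\rho^d\,r_{t+1}\qquad(0\le d\le D).$$

This is trivial for $d=0$. If it holds for some $d<D$, then by (8) the pool $\mathcal X_{t+j_d+w}$ contains a candidate of gap at most $\rho^{d+1}r_{t+1}$. By (10), that candidate is not in $\mathcal X_t$. It is therefore among the first $r(j_d+w)=j_{d+1}$ slots that the burst evaluates. This proves the claim, and so $r_{4N}\le\rho^Dr_{t+1}$.

*The label's quota is exhausted.* Then $\Lambda$ earlier rounds $t'$ of this epoch started bursts and had $\Delta_{t'}>\Delta_t/2$. These rounds are more than $w$ apart, so their improvements accrue over disjoint intervals, all after round $N/2$. Hence $r_{N/2}\ge\Lambda\varepsilon\,r_{t+1}/2$.

In both cases,

$$r_{4N}\le\eta\,r_{N/2},\qquad\eta:=\max\{\rho^D,\ 2/(\varepsilon\Lambda)\}\to0.$$

Hits lie in distinct epochs, and at least $H/3$ of these epochs have the same index modulo 3. Their intervals $[N/2,4N]$ lie in $[1,T]$ and have disjoint interiors. Thus $T^{-M}r_1<r_{T+1}\le\eta^{H/3}r_1$, which gives

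$$H\le H_0:=\frac{3M\log T}{\log(1/\eta)}=o(\log T).\tag{11}$$

#### 7.2.3 Large regret forces long exposure

Give round $t$ the weight $1/t$. The interval $[\Lambda^8,n/2]$ has weight $(1-o(1))\log T$. On $E$, each of its rounds has a leader, and each unexposed round falls in one of four classes.

- *Burst rounds.* There are $O(\Lambda^3)$ usable labels, hence $O(\Lambda^7)$ burst rounds. Their weight is $o(1)$.
- *Rounds in an epoch with a hit.* Their weight is at most $H$.
- *Rounds whose leader is too young.* For leader $k$, these lie in $[s_k,us_k)$ and have weight at most $\log u+\Lambda^{-8}$.
- *Rounds whose leader was already drawn.* If leader $k$ is drawn in round $t'$, then (8) gives $g_{t'+w}\le\rho g_{s_k}$, so $s_{k+1}\le t'+w$. The weight is at most $\Lambda^{-6}$ per leader.

By (9) and (11), on $E$ we have

$$X\ge x_T:=\left(1-\frac{M\log u}{\log(1/\sigma)}-o(1)\right)\log T,\tag{12}$$

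where $x_T$ is deterministic.

#### 7.2.4 Combining the two estimates

A sampling round $t$ can lack an eligible slot only if $r\lfloor t/u\rfloor<t$, which implies $t<rh$. So at least $t-O(\Lambda^7)$ slots are drawn before any round $t\le n$. The number of eligible slots is then at most

$$rt/u-t+O(\Lambda^7)=t/h+O(\Lambda^7).$$

Let $\pi_t$ be the conditional probability of a hit in round $t$, given $f$ and the history before the draw. In exposed rounds, $\pi_t\ge h_T/t$ for a deterministic sequence $h_T\to h$.

Fix $\zeta\in(0,1)$. Since $1-(1-\zeta)\pi_t\le e^{-(1-\zeta)\pi_t}$, iterated conditioning gives

$$\mathbb E\Big[\zeta^H\exp\Big((1-\zeta)\sum_t\pi_t\Big)\Big]\le1 .$$

With (11) and (12), this yields

$$\mathbb P(E)\le\zeta^{-H_0}e^{-(1-\zeta)h_Tx_T}=T^{-(1-\zeta)h\,(1-M\log u/\log(1/\sigma))+o(1)}.$$

The selector depends on neither $\zeta$ nor $\sigma$. Letting $\zeta\downarrow0$ and $\sigma\downarrow\rho$ proves Proposition 4. ∎

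**Proof of Theorem 2.** Let $Z=r_{T+1}/\max\{1,r_1\}\le1$. For $u=u_*$, the bound in Proposition 4 is $T^{M-\theta+o(1)}$. For every fixed integer $J\ge1$, on $\{r_1\le2^{\Lambda^2}\}$,

$$\mathbb E[Z\mid f,\mathcal F_1]\le T^{-\theta}+\sum_{i=1}^JT^{-(i-1)\theta/J}\,\mathbb P(Z>T^{-i\theta/J}\mid f,\mathcal F_1)\le T^{-\theta+\theta/J+o(1)}.$$

The complementary event contributes at most $2^{-\Lambda^2}\mathbb E[r_1^2]$ to the expected regret. Since $\max\{1,r_1\}\le1+r_1^2$ and $J$ is arbitrary, part (a) follows.

For part (b), apply Proposition 4 with $u=1$ and exponent $M+1$ on $\{r_1\le T\}$, and use $\mathbb P(r_1>T)\le\mathbb E[r_1^2]/T^2$. ∎

### 7.3 Proof of the lower bound

**Proof strategy.** We hide a chain of improving candidates among worthless ones. If the selector finds one too early, the generator releases the optimum, so (2) always holds. We then choose the hiding places to make early discovery unlikely enough.

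#### 7.3.1 Needle instances

The domain consists of an initial point of value $0$, a point $\star$ of value $1$, and $r$ slots for each round. Let $I_1=\{1\},I_2,\dots$ be disjoint, increasing intervals of rounds, called *windows*. They may be random. Given the windows, place a *needle* $z_k$ independently and uniformly among the slots of $I_k$. Its *deadline* is $d_k=\max I_{k+1}$. Set

$$f(z_k)=1-\rho^k\xi_{d_k},$$

and give all other slots the value $0$. Here $(\xi_d)$ is a decreasing sequence in $(1/2,1)$ in which no ratio of distinct terms is an integer power of $\rho$. It can be chosen inductively, since each step excludes only countably many values. A needle's value then reveals its deadline.

An *alarm* occurs when some $z_k$ is evaluated in a round $t<d_k$. Until the first alarm, the generator proposes the current round's slots. Afterwards it proposes $\star$. This rule uses only the observed history. Evaluating $z_1$ in round 1 causes an alarm, so $f^\dagger=r_1=1$.

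Condition (2) holds with $p=1$. After an alarm, the pool contains $\star$. Before an alarm, an incumbent of value $0$ is sufficiently improved by $z_1$. An incumbent $z_k$ was evaluated no earlier than $d_k$, so the pool contains $z_{k+1}$, whose gap is at most $\rho$ times that of $z_k$.

Represent the selector as a deterministic rule with an independent seed, extended arbitrarily to histories of probability zero. *Run $k$* is the auxiliary run with the same seed in which needles of index above $k$ have value $0$ and the generator always proposes slots. Let $A_k$ be the event that run $k-1$ evaluates the slot $z_k$ before round $d_k$.

**Lemma 5.** *If $I_{K+1}$ begins after round $T$ and none of $A_1,\dots,A_K$ occurs, then $r_{T+1}\ge\rho^K/2$.*

*Proof.* Suppose the first alarm is caused by $z_k$ in round $t\le T$, so $k\le K$. Deadlines increase, so no needle of index at least $k$ was evaluated earlier. The real run therefore agrees with run $k-1$ through the selection in round $t$. Thus $A_k$ occurs, a contradiction. Without an alarm, every candidate in $\mathcal X_T$ has gap at least $\rho^K/2$. ∎

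Let $\bar\theta=\bar\theta(\alpha,r)$ be the infimum of the exponents $\gamma$ such that, for some needle instance and some $c>0$, all selectors satisfy $\mathbb E[r_{T+1}]\ge cT^{-\gamma}$ for all $T$. We show that $\sup_\alpha\bar\theta/\theta$ is at most $31.7$ and tends to at most $1$. Theorem 3 then follows with $\kappa_r=\max\{1,\sup_\alpha\bar\theta/\theta\}+1/(10r)$.

#### 7.3.2 Consecutive windows for $r\ge3$

Fix $1<b<r-1$. Partition the rounds into consecutive *cells* of lengths $n_1=1$ and $n_{k+1}=\lceil bn_k\rceil$. Make every cell a window.

Given the seed and $z_1,\dots,z_{k-1}$, run $k-1$ is deterministic. It has $n_k+n_{k+1}-1\le(1+b)n_k$ rounds in which to find $z_k$ among $rn_k$ slots. So $A_k$ has conditional probability at most $q=(1+b)/r$. Since $n_k\ge b^{k-1}$, Lemma 5 applies with $K=\log T/\log b+O(1)$. The expected regret is at least $\frac12(\rho(1-q))^K$, and hence

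$$\bar\theta\le\frac{a-\log(1-q)}{\log b}.$$

Recall that $a=\theta\log u_*$. If $u_*<8$, take $b=3/2$. Then

$$-\log(1-q)\le\frac q{1-q}=\frac5{2r-5}\le\frac{10}{r-1}\le10\,\theta,$$

so $\bar\theta/\theta\le(\log8+10)/\log(3/2)<30$.

If $u_*\ge8$, take $b=u_*/4$. Then $q\le u_*/(2r)\le1/2$ and $-\log(1-q)\le2q\le\theta$, so

$$\frac{\bar\theta}{\theta}\le\frac{\log u_*+1}{\log u_*-\log4}<5.\tag{13}$$

#### 7.3.3 Random lengths for $r=2$

Let $N_1=1$ and $N_{k+1}=\lceil5N_k/4\rceil$. Use consecutive windows whose lengths $|I_{k+1}|$ are independent and uniform on $\{1,\dots,3N_k\}$.

We maintain the following invariant: in run $k-1$, at least $N_k$ slots of $I_k$ are unevaluated when $I_k$ ends. It holds for $k=1$. Condition on the seed, $I_1,\dots,I_k$, and $z_1,\dots,z_{k-1}$, which determine run $k-1$, and suppose the invariant holds.

Fix a set $U$ of $N=N_k$ such slots. Let $v(m)$ count the slots of $U$ that run $k-1$ evaluates in the $m$ rounds after $I_k$. Put $\psi(m)=m+v(m)$, so $\psi(0)=0$ and each increment of $\psi$ is 1 or 2. Call $m$ *good* if

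$$\psi(m)\ge5N/4\qquad\text{and}\qquad\psi(m-1)\le7N/4 .$$

The first $m$ with $\psi(m)\ge5N/4$ is good, as are the next $\lfloor N/4\rfloor$ integers. Every good $m$ is at most $7N/4+1\le3N$. So $m=|I_{k+1}|$ is good with probability at least $1/12$.

For good $m$, we have $v(m-1)\le\psi(m-1)/2\le7N/8$. Thus at least $N/8$ of the at most $6N$ slots of $I_k$ are not evaluated before $d_k$. With conditional probability at least $1/576$, therefore, $m$ is good and $A_k$ does not occur.

On this event, runs $k-1$ and $k$ make the same selections through round $d_k$. They evaluate at most $m-v(m)$ of the $2m$ slots of $I_{k+1}$, which leaves at least $\psi(m)\ge N_{k+1}$. So the invariant persists, and $|I_{k+1}|\ge N_{k+1}/2$.

After $K=\log T/\log(5/4)+O(1)$ such successes, Lemma 5 applies. Since $\theta\ge1$ and $a\le\theta\log2$,

$$\frac{\bar\theta}\theta\le\frac{a+\log576}{\theta\log(5/4)}\le\frac{\log1152}{\log(5/4)}<31.7 .$$

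#### 7.3.4 The limit of large $r$

Take any sequence of pairs $(\alpha,r)$ with $r\to\infty$. Passing to a subsequence, assume $u_*\to\bar u\in[1,\infty]$. If $\bar u=\infty$, then (13) gives $\limsup\bar\theta/\theta\le1$. Otherwise $r\theta\to\bar u$ and $ra\to\bar u\log\bar u$, so it suffices to prove $\limsup r\bar\theta\le\bar u$.

**Construction.** Fix $b\in(1,2)$ and integers $1\le y_0\le y_1\le B$, all independent of $r$. Use the cells of Section 7.3.2. Since $n_{j+1}/n_j\to b$, all sufficiently late cells satisfy

$$n_{j+y}\le b^{y+1}n_j\qquad(0\le y\le B).\tag{14}$$

Make each of the finitely many earlier cells a window. As in Section 7.3.2, these cost only a positive factor independent of $T$. Group the remaining cells into blocks of $B$ cells.

The first cell of each block is a window. The block's other windows are the cells marked by a stationary renewal process on the integers, drawn independently for each block. Its spacing $Y\in\{1,\dots,y_1\}$ satisfies

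$$\mathbb P(Y\ge y)=\min\{1,b^{y_0-y}\}\qquad(1\le y\le y_1).$$

Put $\mu=\mathbb E[Y]$. Each integer is marked with probability $1/\mu$, and the distance from a mark to the next has the law of $Y$.

Fix a block that begins at cell $j$, and condition on the seed and all earlier windows and needles. The auxiliary run containing only the earlier needles is then deterministic. Call it the *reference run*. All deadlines of this block fall within cells $j,\dots,j+B$. If $A_k$ occurs for a needle of this block, there are two cases.

**Run $k-1$ evaluates no lower-indexed needle of the block before $z_k$.** Then the reference run evaluates $z_k$ before its deadline. Suppose that in a round of cell $i+y$, the reference run evaluates a slot from a cell $i>j$ of the block. This slot holds a needle with an unexpired deadline with probability at most

$$\frac{\mathbb P(Y\ge y)}{\mu\,r\,n_i}\le\frac{b^{y_0+1}}{\mu\,r\,n_{i+y}},$$

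by (14). Summing over the rounds of $B+1$ cells gives $(B+1)b^{y_0+1}/(\mu r)$. The needle in cell $j$ has its deadline by the end of cell $j+y_1$. It adds at most $C_1/r$, where $C_1=(y_1+1)b^{y_1+1}$ does not depend on $B$.

**Run $k-1$ first evaluates a lower-indexed needle of the block.** Let $t<t'$ be the rounds in which it finds its first two distinct needle slots of this block with index at most $k$. Condition also on the block's windows.

The slot chosen in round $t$ is determined by $t$, through the reference run. Giving that slot alone its needle value then determines the slot chosen in round $t'$. For each pair $(t,t')$, these two distinct slots both hold needles with probability at most $(rn_j)^{-2}$. By (14) there are at most $C_2n_j^2$ pairs, where $C_2=(B+1)^2b^{2B+2}$. This case therefore has probability at most $C_2/r^2$, counting all $k$ together.

**Multiplying over blocks.** Let $S$ be the number of needles in the block, so $\mathbb E[S]\le1+B/\mu$. Since $\rho^S\ge1-aS$, the conditional expectation of $\rho^S\,\mathbf 1\{\text{no }A_k\text{ of the block occurs}\}$ is at least

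$$\omega=1-a\Big(1+\frac B\mu\Big)-\frac{(B+1)b^{y_0+1}}{\mu r}-\frac{C_1}r-\frac{C_2}{r^2}.$$

This is positive for large $r$. At most $\log T/(B\log b)+O(1)$ blocks begin by round $T$. Apply Lemma 5 with $K$ equal to the number of needles through the last of these blocks. Iterated conditioning gives $\bar\theta\le-\log\omega/(B\log b)$, and so

$$\limsup r\bar\theta\le\frac{\bar u\log\bar u\,(1+B/\mu)+(B+1)b^{y_0+1}/\mu+C_1}{B\log b}.$$

First let $B\to\infty$. Next let $y_1\to\infty$, so that $\mu\to y_0+1/(b-1)$. Finally let $b\downarrow1$ with $b^{y_0}\to\bar u$, so that $\mu\log b\to\log\bar u+1$. We obtain

$$\limsup r\bar\theta\le\frac{\bar u\log\bar u+\bar u}{\log\bar u+1}=\bar u .$$

This proves Theorem 3. ∎
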